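# On the Phase Transition of the Proximal Newton Algorithm for Logistic Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the size of the region in which the proximal Newton algorithm converges without line search. The setting is logistic regression with Gaussian covariates and a general convex regularizer, where the dimension may be proportional to the sample size $n$. Under a restricted strong convexity condition, the answer depends on one observable number, the effective leverage $\widehat\gamma$. It changes abruptly at a universal constant $\gamma_c\approx 11.50$. Below $\gamma_c$, the algorithm converges from every point of a ball of dimension-free radius, in $\mathcal O((\log\log(1/\varepsilon))^2)$ iterations. Above $\gamma_c$, the radius is of exact order $n^{-1/2}$, and adding one observation to a fitted model can make the warm-started algorithm oscillate forever. Both phases occur in standard problems. A parameter-free safeguard, costing $\mathcal O(n)$ operations per iteration, removes the transition. The proofs reduce the algorithm to $n$ scalar Newton iterations through a linear response formula that is uniform over all small subsets of the data.

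## 1 Introduction

We observe $n$ independent pairs $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ with

$$x_i\sim\mathcal N(0,\Sigma),\qquad \mathbb P(y_i=1\mid x_i)=\sigma(x_i^\top\theta^*),\qquad \sigma(u)=\frac1{1+e^{-u}},$$

where $\Sigma\succ0$. The estimator of interest is

$$\overline\theta=\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \mathcal L(\theta)+\mathcal R(\theta),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell_i(x_i^\top\theta),\qquad \ell_i(u)=\log(1+e^u)-y_iu.\tag{1.1}$$

Here $\mathcal R$ is a deterministic closed proper convex function. Examples are $\mathcal R=0$, the elastic net, and the weighted $\ell_1$ norms that arise in difference of convex (DC) programming.

The standard solver for (1.1) is the proximal Newton algorithm (Lee et al., 2014), known as iteratively reweighted least squares when $\mathcal R=0$. It is often run with unit steps from a warm start. This is done in the version of `glmnet` described by Friedman et al. (2010), and in every stage after the first of the DC algorithm of Li et al. (2017). We ask how warm the start has to be.

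**Related Work:** Local superlinear convergence for a fixed problem is well understood (Lee et al., 2014; Yen et al., 2014; Lee and Wright, 2026). However, the guaranteed neighborhood can shrink with the dimension. Self-concordance arguments (Bach, 2010), for example, need every linear predictor to be within $\mathcal O(1)$ of its final value. This gives a radius of order $n^{-1/2}$ when $d\asymp n$. Li et al. (2017) single out a dimension-free radius as the goal, and obtain one for sparse problems by assuming a dimension-free restricted Lipschitz constant for the Hessian. Nonconvergence of undamped iterations on particular data sets is also familiar (Marschner, 2011).

For $d\asymp n$, Zou et al. (2025) prove fast convergence of Newton's method after *removing* $o(n^{1/3})$ observations from a fit with a smooth, strongly convex regularizer. Rubinstein and Hopkins (2025) give sharp bounds for one such step when $d\ll\sqrt n$. Chandrasekher et al. (2021) analyze higher order iterations with fresh data at each step, and Celentano et al. (2025) develop a state evolution without sample splitting. None of these results determines the region of convergence.

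It is also known that deleting one observation shifts its linear predictor by a common multiple of its residual (El Karoui et al., 2013; Sur and Candès, 2019). Bellec (2025) proves this for nonsmooth, strongly convex regularizers. That common multiple is our $\widehat\gamma$.

**Motivation:** When $d\asymp n$, a perturbation of size $n^{-1/2}$ can change the curvature of one observation by a constant factor. Hessian smoothness therefore cannot explain convergence at a constant distance. It is unclear a priori whether this is a weakness of the analysis or of the algorithm. We show that each explanation is correct on one side of an explicit threshold.

**Our Contribution:** Define $\gamma_c$ by

$$\frac1{\gamma_c}=\max_{h>0}\left\{\frac{\tanh(h/2)}{2h}-\frac1{1+\cosh h}\right\},\tag{1.2}$$

and let $h_c$ be a maximizer. Numerically, $\gamma_c\approx11.50$ and $h_c\approx4.5$. We prove the following.

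1. The radius of convergence is bounded below by a constant when $\widehat\gamma<\gamma_c$, and is $\Theta(n^{-1/2})$ when $\widehat\gamma>\gamma_c$. The threshold does not depend on $\mathcal R$, $\Sigma$, $\theta^*$ or $d/n$.
2. Above the threshold, the algorithm never converges from a positive fraction of the leave-one-out solutions.
3. A coordinatewise safeguard restores a dimension-free radius and rate in both phases.
4. For maximum likelihood, the phase boundary is a level set of a parameter of Sur and Candès (2019). The failure phase contains a band inside the region where the estimator exists.

**Organization:** Section 2 describes the algorithms. Section 3 states the computational and statistical results, and Section 4 discusses their scope. Section 5 proves the main results, with technical proofs deferred to the appendices.

**Notations:** The matrix $X$ has rows $x_i^\top$. A subscript $S\subseteq[n]$ selects rows or entries. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Scalar functions act entrywise. We set

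$$\overline u=X\overline\theta,\qquad \overline a=y-\sigma(\overline u),\qquad \mathrm D(\theta)=\frac{\|X(\theta-\overline\theta)\|}{\sqrt n},\qquad \chi(t)=\min\{t^2,|t|\}.$$

The solution of (1.1) with the terms $i\in S$ omitted, keeping the factor $1/n$, is denoted by $\overline\theta_{-S}$.

## 2 Proximal Newton Algorithm

Given expansion points $z\in\mathbb R^n$, the quadratic approximation of (1.1) is, up to an additive constant,

$$\mathcal Q(\theta;z)=\frac1n\sum_{i=1}^n\Big[\ell_i'(z_i)(x_i^\top\theta-z_i)+\tfrac12\sigma'(z_i)(x_i^\top\theta-z_i)^2\Big]+\mathcal R(\theta).$$

Starting from $z^{(0)}=X\theta^{(0)}$, we compute

$$\theta^{(t+1)}=\operatorname*{argmin}_\theta\mathcal Q(\theta;z^{(t)}),\qquad u^{(t+1)}=X\theta^{(t+1)}.$$

**(I) The undamped algorithm** takes $z^{(t+1)}=u^{(t+1)}$. This is the proximal Newton algorithm with unit steps.

**(II) The safeguarded algorithm** takes, entrywise,

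$$\pi^{(t+1)}=\sigma(z^{(t)})+\sigma'(z^{(t)})(u^{(t+1)}-z^{(t)}),\qquad z^{(t+1)}=\operatorname{median}\{0,\ u^{(t+1)},\ \sigma^{-1}(\pi^{(t+1)})\}.\tag{2.1}$$

We set $\sigma^{-1}(\pi)=-\infty$ for $\pi\le0$ and $+\infty$ for $\pi\ge1$. The rule differs from (I) only on observations whose linear predictor has just changed sign. It never evaluates the objective.

**(III) The scalar iteration** is used only in the analysis. Fix $\gamma\ge0$ and $v\in\mathbb R$. Newton's method for the equation $u+\gamma\sigma(u)=v+\gamma\sigma(v)$ maps $v+s$ to $v+N_v(s)$, where

$$N_v(s)=\frac{\gamma\,[\sigma'(v+s)s-\sigma(v+s)+\sigma(v)]}{1+\gamma\sigma'(v+s)}.\tag{2.2}$$

The constant $\gamma_c$ is the smallest $\gamma$ for which one of these maps has a cycle of length two.

## 3 Computational and Statistical Theories

The optimality condition for (1.1) is $X^\top\overline a\in n\,\partial\mathcal R(\overline\theta)$. We need curvature only between solutions of nearby problems.

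**Definition 3.1.** *Fix $L\ge1$. A pair $(\theta,a)$ is **admissible** if $X^\top a\in n\,\partial\mathcal R(\theta)$ and $\|a-\overline a\|\le\sqrt n/L$.*

**Assumption 1.** *(a) The solution $\overline\theta$ exists and is unique, $\|\overline\theta\|_\Sigma\le L$, and $\|X\overline\theta\|\le L\sqrt n\|\overline\theta\|_\Sigma$.*

*(b) For all admissible pairs $(\theta,a),(\theta',a')$ and all $I\subseteq[n]$ with $|I|\ge n-n/L$, the vector $v=\theta-\theta'$ satisfies*

$$\|Xv\|\le L\sqrt n\|v\|_\Sigma\qquad\text{and}\qquad (a-a')^\top Xv+\|X_Iv\|^2\ge \frac nL\|v\|_\Sigma^2 .$$

The term $(a-a')^\top Xv$ is nonnegative and measures the curvature of $\mathcal R$. Thus (b) is a restricted strong convexity and smoothness condition. No Hessian smoothness is assumed. Lemma 3.8 verifies the assumption in standard models.

**Definition 3.2.** *The **effective leverage** is the least squares slope of the leave-one-out shifts on the residuals:*

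$$\widehat\gamma=\frac{1}{\|\overline a\|^2}\sum_{i=1}^n\overline a_i\,x_i^\top(\overline\theta-\overline\theta_{-\{i\}}).$$

For strongly convex $\mathcal R$, Bellec (2025) shows how to approximate these shifts from a single fit.

**Convention.** Fix $L$, a bound $\beta\ge\|\theta^*\|_\Sigma$, and a margin $\delta>0$. Positive constants $c,C,\dots$ depend only on these three numbers, and $n$ is larger than such a constant. We will construct an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\exp(-n^{1/6})$. Results 3.3–3.7 hold for every data set in $\mathcal E$ that satisfies Assumption 1. They include the claim that all minimizers involved exist and are unique.

### 3.1 Computational Theory

**Theorem 3.3** (Subcritical Phase). *Suppose $\widehat\gamma\le\gamma_c-\delta$. For every $\theta^{(0)}$ with $\mathrm D(\theta^{(0)})\le c$ and every $\varepsilon\in(0,0.1)$, the undamped algorithm satisfies*

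$$\mathrm D(\theta^{(t)})+\|\theta^{(t)}-\overline\theta\|_\Sigma\le\varepsilon\qquad\text{for all }t\ge C\,(\log\log(1/\varepsilon))^2 .$$

The starting point may depend on the data in any way. On the other side of the threshold, even natural warm starts fail.

**Theorem 3.4** (Supercritical Phase). *Suppose $\widehat\gamma\ge\gamma_c+\delta$. Let $S$ be a uniformly random subset of $[n]$ of size $m$, where $1\le m\le cn$. Start the undamped algorithm at $\theta^{(0)}=\overline\theta_{-S}$. With probability at least $1-e^{-cm}$ over $S$,*

$$c\sqrt{m/n}\le \mathrm D(\theta^{(t)})\le C\sqrt{m/n}\qquad\text{for all }t\le c\,(n/m)^{1/8}.$$

*If $m\le cn^{1/9}$, the same bounds hold for all $t\ge0$, so the algorithm never converges.*

The proof also identifies the mechanism. An added observation that lies near the final decision boundary has its predicted label reversed at every iteration.

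Let $\varrho$ be the supremum of those $\rho$ for which the undamped algorithm converges to $\overline\theta$ from every $\theta^{(0)}$ with $\mathrm D(\theta^{(0)})\le\rho$.

**Corollary 3.5** (Phase Transition).

$$\varrho\ge c\quad\text{if }\widehat\gamma\le\gamma_c-\delta,\qquad\qquad \frac c{\sqrt n}\le\varrho\le\frac C{\sqrt n}\quad\text{if }\widehat\gamma\ge\gamma_c+\delta .$$

The transition is caused by the update rule, and a small change removes it.

**Theorem 3.6** (Safeguard). *The safeguarded algorithm satisfies the conclusion of Theorem 3.3 with no condition on $\widehat\gamma$.*

### 3.2 Statistical Theory

The results above rest on a description of how the estimator responds to perturbations of a few observations. For $r\in\mathbb R^n$, let $\theta(r)$ minimize $\mathcal L(\theta)+\mathcal R(\theta)-r^\top X\theta/n$. Define

$$a(r)=y-\sigma(X\theta(r))+r,\qquad e(r)=X\theta(r)-\overline u,\qquad b(r)=a(r)-\overline a .$$

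**Theorem 3.7** (Uniform Linear Response). *We have $0\le\widehat\gamma\le C$. For every integer $1\le m\le cn$, every $S$ with $|S|\le m$, and every $r$ supported on $S$ with $\|r\|^2\le m$,*

$$\big\|\big(e(r)-\widehat\gamma\,b(r)\big)_S\big\|\le C\sqrt m\,(m/n)^{1/7}.\tag{3.1}$$

*In particular,*

$$\big\|X_S(\overline\theta-\overline\theta_{-S})-\widehat\gamma\,\overline a_S\big\|\le C\sqrt m\,(m/n)^{1/7}.\tag{3.2}$$

Uniformity in $S$ and $r$ is essential, because the algorithm selects both from the data. We next verify Assumption 1.

**Lemma 3.8.** *Fix $K\ge1$ and $\eta\in(0,1)$, and suppose $d\le Kn$. There is $L=L(K,\eta)$ such that the following holds with probability tending to one. Assumption 1 is satisfied whenever (1.1) has a solution with $\|\overline\theta\|_\Sigma\le K$ and one of these conditions holds:*

1. *$d\le(1-\eta)n$.*
2. *$\mathcal R$ is $\eta$-strongly convex with respect to $\|\cdot\|_\Sigma$.*
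3. *$\mathcal R(\theta)=\sum_j\lambda_j|\theta_j|$ with $\lambda_j\ge0$, $\|\Sigma\|\le K$, and at most $(1-\eta)n$ coordinates satisfy $|(X^\top\overline a)_j|\ge n\lambda_j-\eta\sqrt n$.*

To locate the phases, let $\|\theta^*\|_\Sigma=\beta$ and $d/n\to\kappa>0$. We use two published results on the maximum likelihood estimator (MLE).

- **Candès and Sur (2020).** There is $\kappa_*=\kappa_*(\beta)\in(0,1/2]$ such that the probability that the MLE exists tends to one if $\kappa<\kappa_*$, and to zero if $\kappa>\kappa_*$.
- **Sur and Candès (2019, Theorem 2).** For $\kappa<\kappa_*$, let $(\alpha_\star,\sigma_\star,\lambda_\star)$ solve their system (5), and put $\tau^2=\kappa\sigma_\star^2$. Then $\overline\theta^\top\Sigma\theta^*\to\alpha_\star\beta^2$ and $\|\overline\theta\|_\Sigma^2\to\alpha_\star^2\beta^2+\tau^2$ in probability.

The second result is stated there for isotropic covariates. A linear change of variables gives the form above.

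**Theorem 3.9** (Phase Diagram). *In each case below, Assumption 1 holds for some fixed $L$ with probability tending to one.*

1. *If $\mathcal R=0$ and $\kappa<\kappa_*$, then $\widehat\gamma\to\lambda_\star(\kappa,\beta)$ in probability.*
2. *Let $\Sigma=I$ and $\mathcal R(\theta)=\lambda\|\theta\|_1/\sqrt n$. For every $\kappa_1\in(1/2,1)$ there is $\epsilon>0$ such that $\mathbb P(\widehat\gamma\ge\gamma_c+1)\to1$ whenever $\kappa_*-\epsilon<\kappa<\kappa_1$ and $0<\lambda<\epsilon$. The value $\lambda=0$ is also allowed when $\kappa<\kappa_*$.*
3. *Let $\Sigma=I$, $\kappa>1$, and $\mathcal R(\theta)=\lambda(\|\theta\|_1/\sqrt n+\|\theta\|^2)$. With probability tending to one, $\widehat\gamma\le1$ if $\lambda$ is a sufficiently large constant, and $\widehat\gamma\ge\gamma_c+1$ if $\lambda$ is a sufficiently small positive constant.*

For the MLE, the phase boundary is therefore $\lambda_\star(\kappa,\beta)=\gamma_c$. Sur and Candès report $\lambda_\star=0.9605$ at $\kappa=0.1$ and $\beta^2=5$, which is subcritical. By part 2, every $\kappa$ just below $\kappa_*$ is supercritical. Part 3 shows that a single regularization path with $d>n$ visits both phases. Lemma 3.8 and Theorem 3.9 are proved in Appendix C.

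## 4 Discussions and Future Work

### 4.1 Interpretation of the threshold

For the MLE, Appendix C.3 shows that the hat value of observation $i$ is approximately $\widehat\gamma\sigma'(\overline u_i)/(1+\widehat\gamma\sigma'(\overline u_i))$. The transition thus occurs when an observation on the decision boundary has hat value $\gamma_c/(4+\gamma_c)\approx0.74$.

Theorem 3.4 also shows that adding data differs from removing it. A removed observation no longer enters the objective, so its large change in linear predictor is harmless. This agrees with the fast convergence found by Zou et al. (2025). An added observation must move its own linear predictor by about $\widehat\gamma|\overline a_i|$, and may overshoot.

Our failure probability allows a union bound over $\exp(n^{1/6}/2)$ regularizers. For $d\le Kn$, this covers all data-dependent stages of the capped $\ell_1$ DC algorithm with at most $n^{1/7}$ unpenalized coordinates. In that case Assumption 1 and $\widehat\gamma$ refer to the stage with its weights held fixed.

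### 4.2 Limitations and open problems

Our proofs use Gaussian covariates and exact solutions of the subproblems. We do not treat the window $\widehat\gamma=\gamma_c+o(1)$, and we do not know whether the square in Theorem 3.3 is necessary. We also do not decide whether the supercritical algorithm fails from the particular start $\theta^{(0)}=0$. The constants are not optimized, and we report no experiments.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.7

Let $M=2L^{5/2}$, and call $i$ *central* if $|\overline u_i|\le M$. Since $\|\overline u\|^2\le L^4n$, at most $n/(4L)$ indices are not central. Central indices satisfy $|\overline a_i|\ge\sigma(-M)$.

Put $w_0=\sigma'(M+1)$. Call a $C^2$ function $\varphi(u)=\sum_i\varphi_i(u_i)$ *regular* if

- $0\le\varphi_i''\le1/4$ for all $i$, and
- $\varphi_i''\ge w_0$ on $[\overline u_i-1,\overline u_i+1]$ for all but $n/(2L)$ indices.

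The *defect* of $(\varphi,r)$ is $\|\nabla\varphi(\overline u)-r+\overline a\|$. Write $\|v\|_*=\sqrt n\|v\|_\Sigma+\|Xv\|$. The following deterministic lemma is proved in Appendix A.

**Lemma 5.1** (Stability). *There is $c_0>0$ with the following property. If $\varphi$ is regular and $(\varphi,r)$ has defect $g\le c_0\sqrt n$, then $\varphi(X\theta)-r^\top X\theta+n\mathcal R(\theta)$ has a unique minimizer $\theta^{\varphi,r}$, and $\|\theta^{\varphi,r}-\overline\theta\|_*\le Cg$. For two such vectors $r,r'$,*

$$\|\theta^{\varphi,r}-\theta^{\varphi,r'}\|_*\le C\|r-r'\|.$$

Taking $\varphi=\sum_i\ell_i$ shows that $e(r)$ and $b(r)$ are $C$-Lipschitz on $\|r\|\le c_0\sqrt n$, and they vanish at zero. Taking $\varphi=\sum_{i\notin S}\ell_i$ shows that $\overline\theta_{-S}$ is well defined for $|S|\le cn$.

Moreover, $\overline\theta_{-S}=\theta(r)$ for the vector $r$ supported on $S$ with $r_S=\sigma(X_S\overline\theta_{-S})-y_S$. This vector satisfies $\|r\|^2\le|S|$ and $b(r)_S=-\overline a_S$. Hence (3.2) follows from (3.1).

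**Step 1: The Gaussian estimate.** For $T\subseteq[n]$ with $|T|=k$ and $\alpha\in\mathbb R^T$, let

$$G_T(\alpha)=\operatorname*{argmin}_\theta\ \sum_{i\notin T}\ell_i(x_i^\top\theta)-\alpha^\top X_T\theta+n\mathcal R(\theta),\qquad \Phi_T(\alpha)=X_T\big(G_T(\alpha)-G_T(0)\big).$$

Set $G_T(\alpha)=0$ if there is no unique minimizer. Let $P_\alpha^\perp$ be the projection orthogonal to $\alpha$.

We use Gaussian conditioning, in the spirit of Bolthausen (2014). For fixed $T$ and $\alpha$, the vector $G_T(\alpha)-G_T(0)$ is a function of $X_T^\top\alpha$ and the data outside $T$. It is therefore independent of $P_\alpha^\perp X_T$. Gaussian concentration gives

$$\|P_\alpha^\perp\Phi_T(\alpha)\|\le4\sqrt{k\log(en/k)}\ \|G_T(\alpha)-G_T(0)\|_\Sigma,\tag{5.1}$$

except with probability $\exp(-4k\log(en/k))$.

For each $T$, fix a $(k/\sqrt n)$-net of the ball $\|\alpha\|\le2\sqrt k$ with at most $(5\sqrt{n/k})^k$ points. For a given $k$, there are at most $\exp(3k\log(en/k))$ pairs consisting of a set and a net point. Let $\mathcal E_1$ be the event that (5.1) holds for all such pairs with $k\ge n^{1/3}$. Then $\mathbb P(\mathcal E_1)\ge1-2\exp(-n^{1/3})$. We take $\mathcal E=\mathcal E_1\cap\mathcal E_2$, where $\mathcal E_2$ is defined in Appendix C.1.

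Now let $n^{1/3}\le k\le cn$. On the ball, the problem defining $G_T(\alpha)$ has defect $\|\overline a_T-\alpha\|\le3\sqrt k$. Lemma 5.1 gives $\|G_T(\alpha)-G_T(\alpha')\|_*\le C\|\alpha-\alpha'\|$. We apply (5.1) at the net point nearest to $\alpha$. This yields, for every $\|\alpha\|\le2\sqrt k$, a scalar $g_T(\alpha)$ such that

$$|g_T(\alpha)|\le C,\qquad \|\Phi_T(\alpha)-g_T(\alpha)\alpha\|\le\Delta_k:=Ck\sqrt{\log(en/k)/n}.\tag{5.2}$$

**Step 2: One coefficient for all small perturbations.** Let $k=\lceil(m^2n)^{1/3}\rceil$. Suppose $|T|=k$ and at least half of $T$ is central, so that $\|\overline a_T\|\ge c\sqrt k$.

Take $S\subseteq T$ and $r$ as in the theorem, and abbreviate $a(r),b(r),e(r)$ to $a,b,e$. Then $\|b\|+\|e\|\le C\sqrt m$. Since $m/k$ is small,

$$c\sqrt k\le\|a_T\|\le2\sqrt k,\qquad\|a_S\|\le C\sqrt m .$$

The optimality conditions give $\theta(r)=G_T(a_T)$ and $\overline\theta=G_T(\overline a_T)$. Put $g=g_T(\overline a_T)$ and $g'=g_T(a_T)$. Subtracting the two instances of (5.2), we obtain

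$$e_T-g\,b_T=(g'-g)\,a_T+\nu,\qquad\|\nu\|\le2\Delta_k .$$

Taking norms on $T$ gives $|g'-g|\le C(\sqrt m+\Delta_k)/\sqrt k$. Restricting the same identity to $S$ then gives

$$\|(e-g\,b)_S\|\le C\Big(\frac m{\sqrt k}+\Delta_k\Big)\le C\sqrt m\Big(\frac mn\Big)^{1/6}\sqrt{\log\frac{en}m}\le C\sqrt m\Big(\frac mn\Big)^{1/7}.\tag{5.3}$$

The coefficient $g$ depends on $T$, but not on $S$ or $r$.

**Step 3: One coefficient for all sets and scales.** Let $H_m$ consist of the first $m$ central indices, and define

$$\gamma_m=\frac{\overline a_{H_m}^\top X_{H_m}(\overline\theta-\overline\theta_{-H_m})}{\|\overline a_{H_m}\|^2}.$$

Given $S$, complete $S\cup H_m$ to a set $T$ of size $k$ using central indices. Applying (5.3) to the deletion of $H_m$ gives $|g-\gamma_m|\le C(m/n)^{1/7}$. Hence (3.1) holds with $\gamma_m$ in place of $\widehat\gamma$.

Apply this statement to the deletion of $H_{\lceil m/2\rceil}$. It gives $|\gamma_m-\gamma_{\lceil m/2\rceil}|\le C(m/n)^{1/7}$. Summing a geometric series, we get $|\gamma_m-\gamma_1|\le C(m/n)^{1/7}$.

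The case $m=1$ gives $|x_i^\top(\overline\theta-\overline\theta_{-\{i\}})-\gamma_1\overline a_i|\le Cn^{-1/7}$ for all $i$. Since $\|\overline a\|^2\ge cn$, it follows that $|\widehat\gamma-\gamma_1|\le Cn^{-1/7}$. This proves (3.1).

Lemma 5.1 gives $|\gamma_1|\le C$. Finally, comparing the two objectives gives $\ell_i(x_i^\top\overline\theta)\le\ell_i(x_i^\top\overline\theta_{-\{i\}})$. Since $\ell_i$ is strictly monotone, every summand in Definition 3.2 is nonnegative. $\square$

### 5.2 Proof of Theorems 3.3 and 3.6

Let $\Gamma\ge1$ be a constant upper bound on $\widehat\gamma$, and put $q=\Gamma/(4+\Gamma)<1$. We first collect the properties of the scalar iteration. The proof is in Appendix B.

**Lemma 5.2** (Scalar Dynamics). *Let $\gamma\in[0,\Gamma]$ and $v\in\mathbb R$.*

*(a) We have $|N_v(s)|\le\Gamma\chi(s)$ and $|N_v(s)|\le q|s|+\Gamma$. For scalar inputs $z,u^+$, the output $z^+$ of (2.1) satisfies $|z^+-u^+|\le\chi(u^+-z)$.*

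*(b) Let $u_{t+1}=v+N_v(z_t-v)+p_t$, with $z_0$ and the perturbations $p_t$ arbitrary. Suppose either that $z_{t+1}$ is given by (2.1), or that $z_{t+1}=u_{t+1}$ and $\gamma\le\gamma_c-\delta$. There is a constant $k_0$ such that*

$$|z_k-v|\le2^{-2^{k-k_0}}+C\max_{t<k}|p_t|\qquad\text{for all }k\ge k_0.$$

*(c) If $\gamma\ge\gamma_c+\delta$, there are constants $\epsilon_1,\epsilon_2>0$ such that for $|v|\le\epsilon_2$ and $|s|\ge h_c$,*

$$-\operatorname{sign}(s)\,N_v(s)\ge h_c+2\epsilon_1\qquad\text{and}\qquad\gamma\,\sigma(-|v|)\ge h_c+2\epsilon_1 .$$

From now on, $N_v$ is taken with $\gamma=\widehat\gamma$. The next lemma writes one proximal Newton step as $n$ scalar steps plus two errors. One error is uniformly small, and the other is small in Euclidean norm.

**Lemma 5.3** (Decoupling). *Let $s=z-\overline u$ satisfy $\|s\|\le\rho\sqrt n$ with $0<\rho\le c$. Then $\mathcal Q(\cdot;z)$ has a unique minimizer $\theta^+$. Under either update rule, and for a constant $C_1\ge1$,*

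$$\|\theta^+-\overline\theta\|_*\le C_1\|\chi(s)\|,\qquad\|z^+-\overline u\|\le C_1\|\chi(s)\|.\tag{5.4}$$

*Moreover, $e^+=X\theta^+-\overline u$ satisfies*

$$e_i^+=N_{\overline u_i}(s_i)+\xi_i+\zeta_i,\qquad\|\xi\|_\infty\le C\rho^{1/8},\qquad\|\zeta\|\le C\rho^{9/8}\sqrt n.\tag{5.5}$$

*Proof.* At most $\rho^2n$ entries of $s$ exceed one in magnitude. Hence the quadratic expansion of $\sum_i\ell_i$ at $z$ is regular. Its defect at $r=0$ is at most $\|\chi(s)\|$, so Lemma 5.1 gives the first bound in (5.4). The second follows from Lemma 5.2(a) and $\chi(t+t')\le4\chi(t)+4\chi(t')$.

Put $u^+=X\theta^+$ and $r=\sigma(u^+)-\sigma(z)-\sigma'(z)(u^+-z)$. Then $|r_i|\le\chi(e_i^+-s_i)$. The optimality condition for $\theta^+$ says exactly that $\theta^+=\theta(r)$. Direct substitution gives

$$e_i(r)-\widehat\gamma\,b_i(r)=\big(1+\widehat\gamma\sigma'(z_i)\big)\big(e_i^+-N_{\overline u_i}(s_i)\big).\tag{5.6}$$

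Let $S=\{i:\max(|s_i|,|e_i^+|)>\rho^{1/8}\}$. Outside $S$, both $e_i^+$ and $N_{\overline u_i}(s_i)$ are $\mathcal O(\rho^{1/8})$, and we put their difference into $\xi$. If $S$ is empty, we are done.

Otherwise $1\le|S|\le C\rho^{7/4}n$, and we take $m=\lceil C\rho^{7/4}n\rceil$. Let $r'$ agree with $r$ on $S$ and vanish elsewhere. Then $\|r'\|^2\le m$ and $\|r-r'\|\le C\rho^{9/8}\sqrt n$. Theorem 3.7 for $r'$ and the Lipschitz property of $e$ and $b$ give

$$\|(e(r)-\widehat\gamma\,b(r))_S\|\le C\sqrt n\,(m/n)^{9/14}+C\rho^{9/8}\sqrt n\le C\rho^{9/8}\sqrt n .$$

By (5.6), the differences on $S$ can be put into $\zeta$. $\square$

We now prove both theorems. Write $s^{(t)}=z^{(t)}-\overline u$, and suppose $\|s^{(0)}\|\le\rho\sqrt n$. Let $k=k_0+\lceil\log_2\log_2(1/\rho)\rceil$. Below, $\Lambda$ denotes factors bounded by $(\log(1/\rho))^C$.

By (5.4), $\|s^{(t)}\|\le C_1^t\rho\sqrt n\le\Lambda\rho\sqrt n$ for $t\le k+1$. Thus Lemma 5.3 applies at each of these steps if $\rho$ is small. Applying Lemma 5.2(b) to every coordinate gives

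$$|s_i^{(k)}|\le\Lambda\rho^{1/8}+\zeta_i',\qquad \zeta_i'=C\sum_{t<k}|\zeta_i^{(t)}|,\qquad\|\zeta'\|\le\Lambda\rho^{9/8}\sqrt n .$$

Considering which of the two terms is larger, we get $\chi(s_i^{(k)})\le2\Lambda\rho^{1/8}|s_i^{(k)}|+2\zeta_i'$. One more application of (5.4) yields

$$\|s^{(k+1)}\|\le\Lambda\rho^{9/8}\sqrt n\le\rho^{1.1}\sqrt n,$$

provided $\rho\le\rho_0$ for a small constant $\rho_0$.

Repeat this argument with $\rho_j=\rho_0^{1.1^j}$. The $j$-th round takes $\mathcal O(j+1)$ iterations. By (5.4), the iterates it produces satisfy $\|\theta^{(t)}-\overline\theta\|_*\le\sqrt{\rho_jn}$. Since $\sqrt{\rho_j}\le\varepsilon$ after $\mathcal O(\log\log(1/\varepsilon))$ rounds, both theorems follow. $\square$

### 5.3 Proof of Theorem 3.4 and Corollary 3.5

Call $i$ *ambiguous* if $|\overline u_i|\le\epsilon_2$, with $\epsilon_2$ from Lemma 5.2(c). The next lemma is proved in Appendix C.1.

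**Lemma 5.4.** *If $\widehat\gamma\ge\gamma_c+\delta$, then at least $2pn$ indices are ambiguous, for a constant $p>0$.*

By the Chernoff bound for sampling without replacement, $S$ contains at least $pm$ ambiguous indices with probability at least $1-e^{-pm/4}$. Fix such a set $S$, and write $e^{(t)}=u^{(t)}-\overline u$.

Let $\epsilon=\min\{\epsilon_1,1/(8\Gamma),1/(8C_1)\}$. By Lemma 5.1, $\|e^{(0)}\|\le C_2\sqrt m$. Hence $B_0=\{i:|e_i^{(0)}|>4\epsilon\}$ has at most $C_3m$ elements, for a constant $C_3\ge1$.

We will choose constants $K\ge C_2$ and then $C_4$, and we put $J=\lfloor C_4m(m/n)^{1/8}\rfloor$. We claim that, as long as $(t+1)J\le pm/2$, there are sets $A_t$ and $B_t$ with the following properties.

1. $|B_t|\le C_3m+tJ$, and $|e_i^{(t)}|\le4\epsilon$ outside $B_t$.
2. $\|e^{(t)}_{B_t}\|\le K\sqrt m$ and $\|e^{(t)}\|\le2C_1K\sqrt m$.
3. $|A_t|\ge pm-(t+1)J$, and every $i\in A_t$ is ambiguous with $|e_i^{(t)}|\ge h_c$.

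At $t=0$, properties 1 and 2 are immediate. By (3.2), all but $J$ indices of $S$ satisfy $|e_i^{(0)}+\widehat\gamma\overline a_i|\le\epsilon$, if $C_4$ is large. Since $|\overline a_i|\ge\sigma(-|\overline u_i|)$, Lemma 5.2(c) gives property 3.

For the inductive step, apply Lemma 5.3 with $\rho=2C_1K\sqrt{m/n}$. If $m/n$ is small and $C_4$ is large, both in terms of $K$, then

$$\|\xi\|_\infty\le\epsilon,\qquad\|\zeta\|\le\sqrt m,\qquad|E|\le J,\quad\text{where }E=\{i:|\zeta_i|>\epsilon\}.$$

Set $B_{t+1}=B_t\cup E$ and $A_{t+1}=A_t\setminus E$.

Outside $B_{t+1}$, we have $|e_i^{(t+1)}|\le\Gamma(4\epsilon)^2+2\epsilon\le4\epsilon$, which is property 1. Property 3 follows from Lemma 5.2(c), which also shows that the errors on $A_{t+1}$ change sign.

For property 2, use $|B_{t+1}|\le2C_3m$ and Lemma 5.2(a):

$$\|e^{(t+1)}_{B_{t+1}}\|\le qK\sqrt m+(\Gamma+5\epsilon)\sqrt{2C_3m}+\sqrt m .$$

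This is at most $K\sqrt m$ for a large constant $K$. Finally, (5.4) gives

$$\|e^{(t+1)}\|\le C_1\big(K\sqrt m+4\epsilon\|e^{(t)}\|\big)\le2C_1K\sqrt m .$$

This proves the claim.

It follows that $h_c\sqrt{pm/2}\le\|e^{(t)}\|\le2C_1K\sqrt m$ whenever $(t+1)J\le pm/2$. This range includes all $t\le c(n/m)^{1/8}$. If $m\le cn^{1/9}$, then $J=0$ and the range includes every $t$. Theorem 3.4 follows.

For Corollary 3.5, the subcritical bound is Theorem 3.3. The supercritical upper bound is Theorem 3.4 with $m=1$. The lower bound follows from (5.4), which gives $\|e^{(t+1)}\|\le C_1\|e^{(t)}\|^2$. $\square$

## A Proof of Lemma 5.1

Let $\mathcal B=\{\theta:\|X\theta-\overline u\|\le\sqrt n/(2L)\}$. Take admissible pairs $(\theta,a)$ and $(\theta',a')$ with $\theta,\theta'\in\mathcal B$. Write $u=X\theta$, $u'=X\theta'$ and $v=\theta-\theta'$.

Each of $u,u'$ differs from $\overline u$ by more than one in at most $n/(4L)$ entries. Hence $\varphi_i''\ge w_0$ between $u_i$ and $u_i'$ for at least $n-n/L$ indices. Since $(a-a')^\top Xv\ge0$, Assumption 1(b) gives

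$$\big[a+\nabla\varphi(u)-a'-\nabla\varphi(u')\big]^\top Xv\ge \frac{w_0n}L\|v\|_\Sigma^2\ge c\|v\|_*^2.\tag{A.1}$$

The objective of (1.1) is closed and convex with a unique minimizer, so its sublevel sets are bounded. On $\mathcal B$, the objective in the lemma differs from $n$ times that objective by a bounded function. It therefore has a minimizer $\theta$ over $\mathcal B$.

Put $e=X\theta-\overline u$. By Slater's condition, there is a multiplier $\mu\ge0$ such that

$$a=r-\nabla\varphi(X\theta)-\mu e\qquad\text{satisfies}\qquad X^\top a\in n\,\partial\mathcal R(\theta).$$

Monotonicity of $\partial\mathcal R$ and $\nabla\varphi$ gives $0\le(a-\overline a)^\top e\le g\|e\|-\mu\|e\|^2$. Thus $\mu\|e\|\le g$ and $\|a-\overline a\|\le2g+\|e\|/4$. It follows that $(\theta,a)$ is admissible if $c_0\le1/(4L)$.

Applying (A.1) with $(\overline\theta,\overline a)$ gives $\|\theta-\overline\theta\|_*\le Cg$. For small $c_0$, the constraint is therefore inactive. Hence $\mu=0$, and $\theta$ is a global minimizer.

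For two constrained minimizers, associated with $r$ and $r'$, the left side of (A.1) equals $(r-r')^\top Xv$. This gives the Lipschitz bound, and uniqueness within $\mathcal B$. Since the minimizer is interior to $\mathcal B$, convexity gives global uniqueness. $\square$

## B Proof of Lemma 5.2

### B.1 Part (a)

The bounds on $N_v$ follow from (2.2), using $0<\sigma<1$, $0<\sigma'\le1/4$ and $|\sigma''|\le1/10$.

If $z,u^+\ge0$, concavity of $\sigma$ on $[0,\infty)$ gives $\pi\ge\sigma(u^+)$, so $z^+=u^+$. The case $z,u^+\le0$ is symmetric. If $zu^+<0$, then $z^+$ lies between $0$ and $u^+$. In all cases, therefore, $z^+$ lies between $z$ and $u^+$.

It remains to treat $zu^+<0$ with $\Delta=|u^+-z|\le1$. Then $|u^+|\le1$ and $|\pi-\sigma(u^+)|\le\Delta^2/20$. Both $\pi$ and $\sigma(u^+)$ lie in $[0.2,0.8]$, where $\sigma^{-1}$ is $7$-Lipschitz. Hence $|z^+-u^+|\le|\sigma^{-1}(\pi)-u^+|\le\Delta^2$.

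### B.2 Cycles of length two, and part (c)

Let $f(u)=u+\gamma\sigma(u)-v-\gamma\sigma(v)$. Suppose Newton's method for $f$ exchanges $w-h$ and $w+h$, where $h>0$. Subtracting the two Newton equations gives

$$f(w+h)-f(w-h)=2h\,[f'(w+h)+f'(w-h)].$$

Equivalently, $\gamma\Psi(w,h)=1$, where

$$\Psi(w,h)=\frac{\sigma(w+h)-\sigma(w-h)}{2h}-\sigma'(w+h)-\sigma'(w-h).$$

Put $t=1/(\cosh w+\cosh h)$. Then $\sigma(w+h)-\sigma(w-h)=t\sinh h$. Differentiating this identity in $h$ gives

$$\Psi(w,h)=t\Big(\frac{\sinh h}{2h}-\cosh h\Big)+t^2\sinh^2h .$$

This expression is convex in $t$ and vanishes at $t=0$. Hence $\Psi(w,h)\le\max\{0,\Psi(0,h)\}$. Since $\Psi(0,h)$ is the function maximized in (1.2), there is no cycle of length two when $\gamma<\gamma_c$.

Coppel (1955) proved that if a continuous self-map of a compact interval has no cycle of length two, then every orbit converges to a fixed point. By part (a), $N_v$ preserves all large intervals centered at zero. Its only fixed point is zero. Thus **every orbit of $N_v$ tends to zero when $\gamma<\gamma_c$**.

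Now suppose $\gamma\ge\gamma_c+\delta$. The map $N_0$ is odd. For $s>0$,

$$-N_0(s)=\frac{\gamma[\sigma(s)-\frac12-s\sigma'(s)]}{1+\gamma\sigma'(s)}$$

has an increasing numerator and a decreasing denominator, and it is less than $\gamma/2$. Moreover,

$$-N_0(h_c)-h_c=\frac{h_c(\gamma/\gamma_c-1)}{1+\gamma\sigma'(h_c)}\ge\frac{h_c\delta}{\gamma_c(1+\Gamma/4)}=:3\epsilon_1 .$$

Both inequalities in (c) therefore hold at $v=0$ with $3\epsilon_1$ in place of $2\epsilon_1$. The derivative $\partial_vN_v(s)$ is bounded uniformly over $|v|\le1$ and $s\in\mathbb R$, because $s\,\sigma''(v+s)$ is. Choosing $\epsilon_2$ small proves (c).

### B.3 Part (b)

**A two-step bound.** We first show that, uniformly in $v$, $s$ and $p$,

$$|N_v(N_v(s)+p)|\le C(1+|p|).\tag{B.1}$$

Write $s'=N_v(s)+p$. If $|s|\le2(\Gamma+|p|)/(1-q)$, then (B.1) follows from part (a).

Otherwise $|s'|\le(1+q)|s|/2$. So one of $v+s$ and $v+s'$ has magnitude at least $(1-q)|s|/4$. At that point, $\sigma'\le e^{-(1-q)|s|/4}$. Now use $|N_v(t)|\le\Gamma(1+\sigma'(v+t)|t|)$. In the first case it gives $|s'|\le C+|p|$, and in the second it gives $|N_v(s')|\le C$. Either bound implies (B.1).

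**The undamped rule.** Put $s_t=z_t-v$ and $P=\max_{t<k}|p_t|$. By (B.1), $|s_t|\le C(1+P)$ for $2\le t\le k$. This proves the claim when $P$ exceeds a small constant $P_0\le1$, which we choose below. We may therefore assume $P\le P_0$, so that $|s_2|\le B$ for a constant $B$.

We claim that $|s_t|<1/(4\Gamma)$ after a bounded number of steps.

- If $|v|$ exceeds a large constant $V$, then $\sigma'$ is uniformly small on $[v-B,v+B]$, and one further step suffices.
- The remaining triples $(\gamma,v,s_2)$ lie in the compact set $[0,\gamma_c-\delta]\times[-V,V]\times[-B,B]$. Each unperturbed orbit tends to zero by Appendix B.2. Continuity and a finite subcover give a common bound on the entry time, valid for all perturbations below a common $P_0>0$.

Let $t_0\le k_0$ be the entry time, and take $P_0\le1/(8\Gamma)$. By part (a), $E_t=2\Gamma|s_t|$ satisfies

$$E_{t+1}\le\max\{E_t^2,\,4\Gamma P\},\qquad E_{t_0}\le\tfrac12 .$$

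Hence $E_{t_0+j}\le\max\{2^{-2^j},4\Gamma P\}$, as required.

**The safeguarded rule.** Define $v_t$ by $v_t+\gamma\sigma(v_t)=u_{t+1}+\gamma\pi_{t+1}$. The right side equals $v+\gamma\sigma(v)+(1+\gamma\sigma'(z_t))p_t$, so $|v_t-v|\le CP$. By construction, $u_{t+1}$ is the exact Newton step from $z_t$ for the equation with root $v_t$.

The identity $v_t-u_{t+1}=\gamma(\pi_{t+1}-\sigma(v_t))$ shows that $v_t$ lies between $u_{t+1}$ and $\sigma^{-1}(\pi_{t+1})$. The median in (2.1) is the point of that interval closest to zero. Hence $z_{t+1}$ lies between $0$ and $v_t$.

For $t\ge1$, there are two cases.

- *$z_t$ lies between $0$ and $v_t$.* By concavity or convexity on the relevant half-line, $u_{t+1}$ lies between $z_t$ and $v_t$. The slopes lie in $[1,1+\Gamma/4]$, so $|u_{t+1}-v_t|\le q|z_t-v_t|$. There is no sign change, so $z_{t+1}=u_{t+1}$.
- *Otherwise,* $z_t$ lies between $v_{t-1}$ and $v_t$, so $|s_t|\le CP$. Since $z_{t+1}$ lies between $z_t$ and $u_{t+1}$, we also have $|s_{t+1}|\le CP$.

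In both cases,

$$|s_{t+1}-N_v(s_t)|\le CP\qquad\text{and}\qquad|s_{t+1}|\le q|s_t|+CP .$$

The first inequality lets us repeat the undamped proof from time one, with $CP$ in place of $P$. The second gives the bound on the entry time, which was the only step that used $\gamma<\gamma_c$. $\square$

## C Proofs of the Statistical Results

### C.1 Held-out predictors and proof of Lemma 5.4

Partition $[n]$ into deterministic blocks with sizes between $n^{1/5}$ and $3n^{1/5}$. For $i$ in a block $B$, put $\omega_i=x_i^\top G_B(0)$. Conditionally on the data outside $B$, the pairs $(\omega_i,y_i)$ with $i\in B$ are i.i.d., and $\omega_i\sim\mathcal N(0,\|G_B(0)\|_\Sigma^2)$.

Let $\mathcal E_2$ be the following event. In every block and for every interval $\mathcal J$, the frequencies of $\{\omega_i\in\mathcal J\}$ and $\{\omega_i\in\mathcal J,\ y_i=1\}$ are within $1/\log n$ of their conditional probabilities. The Dvoretzky–Kiefer–Wolfowitz inequality gives

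$$\mathbb P(\mathcal E_2^c)\le4n\exp\big(-n^{1/5}/(2\log^2n)\big).$$

Thus $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has the stated probability.

On $\mathcal E$ and under Assumption 1, we have $G_B(0)=\overline\theta_{-B}$. Inequality (3.2) and Lemma 5.1 give

$$\max_i|\overline u_i-\omega_i-\widehat\gamma\,\overline a_i|\le Cn^{-1/70},\qquad\max_B\|\overline\theta_{-B}-\overline\theta\|_\Sigma\le Cn^{-2/5}.\tag{C.1}$$

We also use an elementary bound. If an event $A$ is determined by a fresh covariate $x$ and has probability at least $t$, then Chebyshev's inequality for $x^\top\theta^*$ gives

$$\mathbb P(A,\ y=1)\ge\tfrac t2\,\sigma\big(-\beta\sqrt{2/t}\big).\tag{C.2}$$

*Proof of Lemma 5.4.* We first show that $\|\overline\theta\|_\Sigma\ge c$. If this fails for a small enough $c$, then Assumption 1(a) and $\mathcal E_2$ provide an index with $|\overline u_i|\le1$ and $|\omega_i|\le1$. Then (C.1) gives $\widehat\gamma\le(2+o(1))/\sigma(-1)<8$, a contradiction.

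The conditional variances of the $\omega_i$ are therefore bounded above and below. By (C.2) and $\mathcal E_2$, a constant fraction of the indices satisfy $y_i=1$ and $|\omega_i+\widehat\gamma/2|\le\epsilon_2/2$.

The map $u\mapsto u-\widehat\gamma(1-\sigma(u))$ has slope at least one and equals $-\widehat\gamma/2$ at zero. Hence (C.1) gives $|\overline u_i|\le\epsilon_2$ for these indices. $\square$

The same argument bounds the training loss from below. By (C.2), there is $p_1=p_1(\beta)>0$ such that

$$\mathbb P(x^\top\theta\le-\|\theta\|_\Sigma,\ y=1)\ge2p_1\qquad\text{for every }\theta.\tag{C.3}$$

By $\mathcal E_2$ and (C.1), at least $p_1n$ indices satisfy $y_i=1$ and $\overline u_i\le-\|\overline\theta\|_\Sigma+\widehat\gamma+1$. Therefore

$$\mathcal L(\overline\theta)\ge p_1\log\big(1+\exp(\|\overline\theta\|_\Sigma-\widehat\gamma-1)\big).\tag{C.4}$$

### C.2 Proof of Lemma 3.8

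With probability tending to one, $\|X\Sigma^{-1/2}\|\le(2+\sqrt K)\sqrt n$. This gives the upper bounds in Assumption 1.

For a standard Gaussian $N\times k$ matrix with $N\ge k\ge2$, the smallest singular value is below $t(N-k+1)/(e\sqrt N)$ with probability at most $t^{N-k+1}$ (Chen and Dongarra, 2005; see Halko et al., 2011, Proposition A.3). Choose a small constant $t$, and take a union bound over at most $2^{n+d}$ submatrices. With probability tending to one,

$$\|X_Iv\|\ge c(K,\eta)\sqrt n\|v\|_\Sigma\quad\text{whenever }|I|\ge(1-\eta/4)n\text{ and }\|v\|_0\le(1-\eta/2)n.\tag{C.5}$$

This proves the lower bound in case 1. In case 2, we have $(a-a')^\top Xv\ge\eta n\|v\|_\Sigma^2$.

In case 3, let $(\theta,a)$ be admissible. Every $j$ in the support of $\theta$ satisfies $|(X^\top a)_j|=n\lambda_j$. Such a coordinate either belongs to the set in the hypothesis, or satisfies $|(X^\top(a-\overline a))_j|\ge\eta\sqrt n$. There are at most $C(K,\eta)n/L^2$ coordinates of the second kind. For large $L$, differences of admissible vectors are therefore $(1-\eta/2)n$-sparse, and (C.5) applies.

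Finally, all solutions of (1.1) share $\overline u$ and $\overline a$, by strict convexity of the $\ell_i$. The lower bound just proved then gives uniqueness. $\square$

### C.3 Proof of Theorem 3.9

**Part 1.** Assumption 1 follows from the cited limit of $\|\overline\theta\|_\Sigma$ and Lemma 3.8.

Put $w_i=\sigma'(\overline u_i)$, $W=\operatorname{diag}(w)$ and $\Omega=X(X^\top WX)^{-1}X^\top$. Assumption 1(b), applied to the central indices, gives $\|\Omega\|\le C$.

Let $r$ have the single nonzero entry $r_i=t=n^{-1/14}$. Then $X^\top b(r)=0$ and $b(r)=r-We(r)+\mathcal O(t^2)$ in Euclidean norm. Multiplying by $\Omega$ gives $e(r)=\Omega r+\mathcal O(t^2)$. Theorem 3.7 with $m=1$ now yields

$$\Omega_{ii}=\widehat\gamma(1-w_i\Omega_{ii})+\mathcal O(n^{-1/14}).$$

The hat values $w_i\Omega_{ii}$ sum to $d$. Together with $X^\top\overline a=0$, this gives

$$\frac1n\sum_i\frac{\widehat\gamma w_i}{1+\widehat\gamma w_i}=\kappa+o(1),\qquad\sum_i\overline a_i\,x_i^\top\theta^*=0,\qquad\sum_i\overline a_i\overline u_i=0.\tag{C.6}$$

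Let $U\sim\mathcal N(0,\beta^2)$ and $\mathbb P(y=1\mid U)=\sigma(U)$. Put $\omega=\alpha_\star U+\tau Z$, where $Z$ is an independent standard normal variable. For $g\ge0$, define

$$u_g=\omega+g\,a_g,\qquad a_g=y-\sigma(u_g),\qquad w_g=\sigma'(u_g).$$

In this notation, the first equation of the Sur–Candès system is $\mathbb E(\lambda_\star a_{\lambda_\star})^2=\kappa\tau^2$.

Fix $g$, and evaluate $gw_g/(1+gw_g)$, $a_gU$ and $a_gu_g$ at the triples $(x_i^\top\theta^*,\omega_i,y_i)$. Their averages converge in probability to the corresponding expectations. Indeed, the conditional variance of each block average tends to zero. The conditional means converge by (C.1) and the cited limits.

Suppose $\widehat\gamma$ does not converge in probability to $\lambda_\star$. By compactness, there is $g\ne\lambda_\star$ such that $\limsup_n\mathbb P(|\widehat\gamma-g|<\eta)>0$ for all $\eta>0$. Using (C.1) in (C.6) and letting $\eta\to0$, we obtain

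$$\mathbb E\frac{gw_g}{1+gw_g}=\kappa,\qquad\mathbb E\,a_gU=0,\qquad\mathbb E\,a_gu_g=0 .$$

In particular, $g>0$. Gaussian integration by parts gives

$$\mathbb E\,a_gZ=-\tau\,\mathbb E\frac{w_g}{1+gw_g}=-\frac{\tau\kappa}g .$$

Substituting $u_g=\alpha_\star U+\tau Z+ga_g$ in the third identity gives $\mathbb E(ga_g)^2=\kappa\tau^2$. But $|ga_g|=|u_g-\omega|$ is strictly increasing in $g$. Hence $g=\lambda_\star$, a contradiction.

**Part 2.** We work on the event $\|X\|\le3\sqrt n$, on which $\mathcal L$ is $3$-Lipschitz. Comparison with $\theta=0$ gives $\mathcal L(\overline\theta)+\mathcal R(\overline\theta)\le\log2$.

*The norm is bounded.* For $\lambda=0$ this is the cited result, so let $\lambda>0$. Put $k=\lceil\eta n\rceil$ for a small $\eta=\eta(\beta)$. Halfspaces with $k$-sparse normal vectors have growth function at most $\exp(Cn\eta\log(e/\eta))$ on $2n$ points.

The Vapnik–Chervonenkis inequality and (C.3) therefore give $\mathcal L(v)\ge p_1\|v\|$ for all $k$-sparse $v$, with probability tending to one. The distance from $\overline\theta$ to its best $k$-sparse approximation is at most $\|\overline\theta\|_1/\sqrt k\le D_0:=\log2/(\lambda\sqrt\eta)$. Thus

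$$p_1(\|\overline\theta\|-D_0)\le\log2+3D_0 ,$$

and Lemma 3.8 gives Assumption 1.

*The norm is large.* Let $K_0=\gamma_c+2+(\log2)/p_1$. By (C.4), it suffices to prove $\mathbb P(\|\overline\theta\|\le K_0)\to0$.

Let $\mathcal L'$ be the loss with the last $\lfloor\eta'n\rfloor$ terms omitted, and suppose $\|\overline\theta\|\le K_0$. On the unit ball around $\overline\theta$, we have $\|X\theta\|\le3(K_0+1)\sqrt n$. So all but $(1-\kappa_1)n/8$ linear predictors are bounded by a constant depending on $K_0$ and $\kappa_1$.

By (C.5), $\mathcal L'$ is $c_2$-strongly convex on this ball, where $c_2=c_2(K_0,\kappa_1)$, provided $\eta'\le(1-\kappa_1)/8$. The optimality condition for $\overline\theta$ gives

$$\|\nabla\mathcal L'(\overline\theta)\|\le\lambda+3\sqrt{\eta'} .$$

Fix such an $\eta'$ with $3\sqrt{\eta'}<c_2/4$, and put $\epsilon=\min\{c_2/4,\eta'\kappa_*\}$. Then the gradient has norm less than $c_2/2$, so $\mathcal L'$ has a minimizer inside the ball.

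This means that the MLE exists for the reduced sample. That sample has limiting aspect ratio $\kappa/(1-\eta')>\kappa_*$. By Candès and Sur (2020), this event has probability tending to zero.

**Part 3.** Comparison with zero gives $\|\overline\theta\|^2\le(\log2)/\lambda$, so Lemma 3.8 applies.

For $v=\overline\theta-\overline\theta_{-\{i\}}$, strong convexity gives $2n\lambda\|v\|^2\le\overline a_ix_i^\top v$. Hence

$$\widehat\gamma\le\max_i\frac{\|x_i\|^2}{2n\lambda}=\frac{\kappa}{2\lambda}+o_P(1),$$

which proves the claim for large $\lambda$.

Since $\kappa>1$, the smallest singular value of $X^\top$ is at least $c(\kappa)\sqrt n$ with probability tending to one. For each $t>0$, there is then a vector $\theta$ with $X\theta=t(2y-\mathbf 1)$ and $\|\theta\|\le C(\kappa)t$. Comparison with this vector gives

$$\mathcal L(\overline\theta)\le e^{-t}+C(\kappa)\lambda(t+t^2).$$

Choose $t$ large and then $\lambda$ small, so that the right side is less than $p_1\log(1+e^{-\gamma_c-2})$. Then (C.4) gives $\widehat\gamma\ge\gamma_c+1$. $\square$
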